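# How many moments can be matched in the restricted $k$-partitioning problem?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We split $N$ independent uniform random numbers into a fixed number $k$ of groups of equal size. We ask that every polynomial of degree at most $d$, bounded by one on $[0,1]$, have nearly the same sum over each group. For $d=o(\sqrt N)$ the optimal imbalance is $k^{-(1+o(1))N/((k-1)d)}$ in probability, as the random energy model predicts. On the scale $d\asymp\sqrt N$ there are two phase transitions. Let $2N\ln k/((k-1)d^2)\to\lambda$. If a slowly growing number of items may be deleted, the optimum is $\exp(-(u(\lambda)+o(1))d)$ in probability, where $u$ is given by a variational problem of logarithmic potential theory. Without deletions, this is a lower bound with probability tending to one, and it is attained with probability bounded away from zero. The exponent is positive exactly when $\lambda>1$. It has the random energy value exactly when $\lambda\ge\lambda_*$, where $1<\lambda_*\le 4/e$.

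## 1. Introduction.

In number partitioning one divides $N$ numbers among $k$ groups and tries to make the $k$ sums agree. Mertens [Mer] predicted that, for random input, the best partitions behave like the lowest levels of a random energy model (REM). Borgs, Chayes and Pittel [BCP] proved this for $k=2$. Bovier and Kurkova [BK] proved it for every fixed $k$ in the restricted problem, where the groups have equal size. In particular, the optimal difference is $e^{-\kappa N}$ up to a power of $N$, where
$$\kappa=\frac{\ln k}{k-1}.$$

The constraint and the objective in [BK] concern the power sums of orders zero and one. We ask how far this sequence can be continued. This is a version of the Prouhet–Tarry–Escott problem [Wri] in which the numbers are random and only the partition may be chosen.

Fix $k\ge2$, let $N$ be a multiple of $k$, and let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. For a colouring $\sigma\in\{1,\dots,k\}^N$ with classes of equal size, put
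$$H_d(\sigma)=\max_{\beta,\gamma}\ \sup_p\Big|\sum_{\sigma_i=\beta}p(X_i)-\sum_{\sigma_i=\gamma}p(X_i)\Big|.$$
The supremum is over polynomials of degree at most $d$ with $|p|\le1$ on $[0,1]$. Up to a factor $2d$, this is the largest difference between the first $d$ Chebyshev moments of two groups. Let $\Delta_{N,d}=\min_\sigma H_d(\sigma)$. Let $\Delta^r_{N,d}$ be the corresponding minimum when at most $r$ numbers may first be deleted.

There are about $k^N$ partitions and $(k-1)d$ quantities to be made small, so the REM predicts $\Delta_{N,d}\approx e^{-\kappa N/d}$. This would allow any $d=o(N/\ln N)$. The prediction is correct at first.

**Theorem 1.1.** *If $1\le d=o(\sqrt N)$, then $-\frac dN\ln\Delta_{N,d}\to\kappa$ in probability.*

To describe larger degrees, let $\mathcal E(\nu)=-\iint\ln|x-y|\,d\nu\, d\nu$. For $u>0$ define
$$G_u(a)=\min_\nu\big\{\mathcal E(\nu)-\ln2+2u\,\nu(|x|>a)\big\},\qquad \Lambda(u)=\sup_{0\le a<1}\frac{G_u(a)}{1-a},$$
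where $\nu$ runs over probability measures on $[-1,1]$.

**Proposition 1.2.** *$\Lambda$ is an increasing homeomorphism from $(0,\infty)$ onto $(1,\infty)$. Put $u(\lambda)=\Lambda^{-1}(\lambda)$ for $\lambda>1$, and $u(\lambda)=0$ for $0<\lambda\le1$. There is $\lambda_*\in(1,4/e]$ such that $u(\lambda)=\lambda/2$ for $\lambda\ge\lambda_*$ and $u(\lambda)<\lambda/2$ for $\lambda<\lambda_*$.*

The next theorem is the main result.

**Theorem 1.3.** *Suppose that $2\kappa N/d^2\to\lambda\in(0,\infty)$.*

*(i) If $r_N\to\infty$ and $r_N=o(N)$, then $-\frac1d\ln\Delta^{r_N}_{N,d}\to u(\lambda)$ in probability.*

*(ii) For every $\epsilon>0$, $\ \mathbb P\big(\Delta_{N,d}\le e^{-(u(\lambda)+\epsilon)d}\big)\to0$.*

*(iii) If $\lambda>1$, there is $c=c(k,\lambda)>0$ such that, for every $\epsilon>0$,*
$$\liminf\mathbb P\big(\Delta_{N,d}\le e^{-(u(\lambda)-\epsilon)d}\big)\ge c,\qquad \liminf\mathbb P\big(\Delta_{N,d}\ge\tfrac12\big)\ge c .$$

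Thus exponentially accurate matching ends at
$$d\sim\sqrt{\frac{2N\ln k}{k-1}}.$$
The REM exponent is $\lambda/2$, and it fails strictly earlier. The function $u$ does not depend on $k$. By (iii), the deletions in (i) cannot be dispensed with when $\lambda>1$.

**Remark: Earlier work.** For $d=1$, Theorem 1.1 follows from the much finer Poisson limit of [BK]. Matching means and variances was proposed for experimental design in [BJK], and Kallus [Kal] obtained rates $2^{-\Omega(N)}$ for fixed finite-dimensional spaces of test functions. For two groups and Gaussian vectors, the REM value was established by Costello [Cos] in fixed dimension and by Turner, Meka and Rigollet [TMR] in every growing dimension $o(N)$. The latter paper also treats other independent continuous entries. Our vectors lie on a curve, and Theorem 1.3 shows that this changes the answer. The scale $\sqrt N$ is known from the exact problem for $\{1,\dots,N\}$, where it bounds the degree from above [BEK]. We know of no earlier determination of the threshold or the exponent for random numbers.

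There are two difficulties. Pairs of colourings can be dependent on part of the interval and in part of the colours. Moreover, the few most extreme points decide whether a good partition exists at all. Section 2 deals with the first difficulty by a general theorem that turns approximate solutions into much better ones. Section 3 applies it on a sequence of scales growing from the endpoints, and proves the converse. The lemmas used there are proved in Section 4. Section 5 concerns the limit law without deletions, which we do not determine completely.

## 2. A general refinement theorem.

*Notation.* Constants $c,C$ may depend on $k$ and on parameters declared fixed. Let $\mathcal P_D$ be the real polynomials of degree less than $D$. Put $\|q\|_A=\sup_A|q|$, and let $\Gamma_A$ be the quadratic form $\Gamma_A(q)=\int_Aq^2dx$. For $q\in\mathcal P_D$ and an interval $J$, we use the inequalities of Nikolskii, Markov and Remez [BE]:
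$$\|q\|_J^2\le \frac{D^2}{|J|}\Gamma_J(q),\qquad \|q'\|_J\le\frac{2D^2}{|J|}\|q\|_J,\qquad \|q\|_J\le e^{CD\sqrt s}\|q\|_A. \tag{2.1}$$
In the last one, $A\subset J$, $|J\setminus A|\le s|J|$ and $s\le\frac12$.

For coloured points on the line and $\beta<k$, let $F_\beta(x)$ be the number of points $\le x$ of colour $\beta$ minus the number of colour $k$. A point of colour $\beta$ makes $F=(F_1,\dots,F_{k-1})$ jump by $\mathbf v_\beta$. Here $\mathbf v_1,\dots,\mathbf v_{k-1}$ are the unit vectors and $\mathbf v_k=-(1,\dots,1)$.

If $z$ is a $(k-1)$-tuple of linear functionals on $\mathcal P_D$ and $M$ is a quadratic form, write $z\prec M$ when $z_\beta(q)^2\le M(q)$ for all $\beta$ and $q$.

In this section $X_1,\dots,X_n$ are independent and uniform on an interval $J$ with $|J|\ge1$. For $\sigma\in\{1,\dots,k\}^n$ put $Y_\sigma(q)=\int_JqF\,dx$. Let $\xi$ be a uniformly random colouring, independent of $X$.

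**Theorem 2.1.** *Fix $\eta\in(0,1)$ and let $n\ge n_0(k,\eta)$. Suppose that*
$$1\le D\le n^{2/3},\qquad 0<\theta\le\exp\big(-(1+D^{3/2}n^{-1/2})\ln^2n\big).$$
*Let $M$ be a positive definite form on $\mathcal P_D$ such that*
$$\ln\frac{\det(M+\theta^2\Gamma_J)}{\det(M+\theta^2\Gamma_B)}\le2(1-\eta)\kappa n\frac{|J\setminus B|}{|J|} \tag{2.2}$$
*for every union $B$ of at most $n$ subintervals of $J$. Then, for any deterministic finite sets $S_\sigma$ of tuples of functionals,*
$$\mathbb P\big(\exists\sigma\ \exists y\in S_\sigma:\ Y_\sigma+y\prec4DM\big)\ \ge\ \mathbb P\big(\exists y\in S_\xi:\ Y_\xi+y\prec M+\theta^2\Gamma_J\big)-n^{-10}.$$

In words, optimizing the colours removes the term $\theta^2\Gamma_J$ from the error. We need one small-ball estimate.

**Lemma 2.2.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be polynomial of degree at most $D$, and put $\mathcal J=\det(\mathrm{Id}+\Phi'\Phi'^T)^{1/2}$. If the variables are independent with densities at most $b$, then $\mathbb E[\mathcal J\,1_{\Phi\in Q}]\le(1+bnD)^m$ for every axis-parallel unit cube $Q$.*

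*Proof.* By Cauchy–Binet, $\mathcal J$ is at most the sum of the absolute values of all minors of $\Phi'$, including the empty one. For an $r\times r$ minor, fix the other variables and drop the other coordinates of $\Phi$. By Bézout's theorem a point has at most $D^r$ nondegenerate preimages. The area formula therefore bounds the contribution of this minor by $(bD)^r$. There are at most $\binom mr n^r$ such minors. $\diamondsuit$

*Proof of Theorem 2.1.* Rescaling $J$ to $[0,1]$ only decreases $\theta$, so let $J=[0,1]$. Put
$$m=(k-1)D,\qquad L=D\ln n,\qquad W=L\ln n,\qquad U=(1+D^{3/2}n^{-1/2})\ln n.$$
Choose a $\Gamma_J$-orthonormal basis $q_1,\dots,q_D$ that diagonalizes $M$. Write $M(q_j)=\varepsilon_j^2$ and $\rho_j=\min(1,\varepsilon_j/\theta)$. Let $Z_\sigma=(Y_\sigma(q_j)/\theta)_j\in\mathbb R^m$. A *box* is a translate of $\prod_j[0,\rho_j]^{k-1}$, and $\omega$ denotes its volume.

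Call a lattice unit cube $Q$ *marked* for $\sigma$ if, for some $z\in Q$ and $y\in S_\sigma$,
$$|\theta z_j+y(q_j)|_\infty\le\varepsilon_j+\theta\qquad\text{for all } j.$$
The concentric cube of side $5$ then contains a box $R_Q$ on which $|\theta z_j+y(q_j)|_\infty\le2\varepsilon_j$ for all $j$. If $Z_\sigma\in R_Q$, then $Y_\sigma+y\prec4DM$ by Cauchy–Schwarz. Set
$$g_\sigma=\sum_{Q\text{ marked}}\big(1_Q-\omega^{-1}1_{R_Q}\big).$$

Cut $J$ into $n$ equal *cells*. Let $\mathcal G$ consist of the unions of cells that have at most $5k^2D$ components, so that $|\mathcal G|=e^{O(L)}$. Call $\sigma$ *regular* if
$$\#\{i:X_i\in A,\ \sigma_i=\beta\}\ge(1-\eta/2)\,n|A|/k-C_1L\qquad\text{for all }A\in\mathcal G\text{ and all }\beta,$$
and let $\chi_\sigma$ be the indicator of this event. For large $C_1$, Chernoff's bound gives $\mathbb P(\chi_\xi=0)\le n^{-11}$.

Let $T=k^{-n}\sum_\sigma\chi_\sigma g_\sigma(Z_\sigma)$. When no $Z_\sigma$ lies in one of its boxes, $T$ is the conditional probability, given $X$, that $\xi$ is regular and $Z_\xi$ lies in a marked cube. It therefore suffices to prove
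$$\mathbb ET^2=\mathbb E\big[\chi_\xi\chi_{\xi'}\,g_\xi(Z_\xi)\,g_{\xi'}(Z_{\xi'})\big]\le e^{-c\ln^2n}, \tag{2.3}$$
where $\xi'$ is an independent copy of $\xi$.

Call a pair $(\sigma,\sigma')$ *generic* if every $A\in\mathcal G$ with $n|A|\ge W$ contains points with each of the $k^2$ values of $(\sigma_i,\sigma'_i)$. A union bound gives
$$\mathbb P\big((\xi,\xi')\text{ is not generic}\big)\le e^{-cW}. \tag{2.4}$$
Regularity and genericity depend only on the colours and on which cell contains each point.

**Generic pairs.** Let $\Phi=(Z_\sigma,Z_{\sigma'})$. A linear form on $\mathbb R^{2m}$ corresponds to polynomials $a_1,\dots,a_k,b_1,\dots,b_k\in\mathcal P_D$ with $\sum a_\beta=\sum b_\gamma=0$. Its value on $\partial\Phi/\partial X_i$ is $-(a_{\sigma_i}+b_{\sigma'_i})(X_i)/\theta$.

Suppose that $q\in\mathcal P_D$ and $|q|\le1$ at all points with colours $(\beta,\gamma)$. The set $\{|q|>1\}$ has at most $D+1$ components, so by genericity it has measure at most $2W/n$. By (2.1), $\|q\|_J\le e^{CU}$. Since $a_\beta=k^{-1}\sum_\gamma(a_\beta+b_\gamma)$, and likewise for $b_\gamma$, the least singular value of $\Phi'$ is at least $e^{-CU}/\theta$.

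Subdivide the cells into equal intervals of length $\delta\asymp\sqrt\theta$, and condition on the interval containing each point. Choose $2m$ variables whose minor is largest at the centres of these intervals, and condition on all other variables. By Cramer's rule, passing to this minor reduces the least singular value by at most a power of $n$.

The chosen variables are uniform on a cube $\mathcal K$ of side $\delta$. The second derivatives of $\Phi$ are at most $n^C/\theta$. Hence, on the concentric cube of side $2\delta$, we have $\Phi=A\Psi$ with $A$ linear and
$$\|A^{-1}\|\le e^{CU}\theta,\qquad\|\Psi'-\mathrm{Id}\|\le e^{CU}\delta .$$
So $\Phi$ is injective, and its density on $\Phi(\mathcal K)$ is constant up to a factor $1+O(e^{CU}\delta)$.

The function $g_\sigma\otimes g_{\sigma'}$ is a sum of terms indexed by unit cubes $Q\times Q'$. Each term has integral zero and $L^1$-norm at most $4$, and is supported in the concentric cube of side $5$. The terms whose enlarged cube lies inside $\Phi(\mathcal K)$ contribute $O(e^{CU}\delta)$ in total. If the enlarged cube meets the boundary, then $A^{-1}(Q\times Q')$ lies within $e^{CU}\theta$ of $\Psi(\partial\mathcal K)$. Comparing volumes, these terms contribute $O(e^{CU}\theta/\delta)$. Generic pairs thus contribute at most $e^{CU}\sqrt\theta\le\theta^{1/3}$ to (2.3).

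**The Jacobian of an arbitrary pair.** Put $w(x)=(q_j(x)/\rho_j)_j$ and $\Xi(B)=\det(\mathrm{Id}+\int_Bww^T)$. Let $\rho=\operatorname{diag}(\rho_j)$ and $\Theta=\operatorname{diag}(\max(1,\varepsilon_j/\theta))$. Since $\Gamma_B\le\mathrm{Id}$, and $\Theta$ differs from the identity only where $\rho_j=1$,
$$\Theta^{-1}(\theta^{-2}M+\Gamma_B)\Theta^{-1}=\rho^2+\Theta^{-1}\Gamma_B\Theta^{-1}\le3(\rho^2+\Gamma_B).$$
Also $\Theta^2\le\theta^{-2}M+\mathrm{Id}$ and $1\le\Xi(J)\det\rho^2\le2^D$. Thus (2.2) implies
$$\Xi(B)\ge6^{-D}\,\Xi(J)\,e^{-2(1-\eta)\kappa n|J\setminus B|}. \tag{2.5}$$

Let $e_1,\dots,e_{2k}$ be the standard basis of $\mathbb R^{2k}$, and put
$$f_i=(e_{\sigma_i}-e_{k+\sigma'_i})\otimes w(X_i),\qquad\Sigma=\mathrm{Id}+\sum_if_if_i^T.$$
For each $x\in J$, define a graph on $\{1,\dots,2k\}$ by joining $s$ and $t$ when $(e_s-e_t)\otimes w(x)$ has $\Sigma^{-1}$-norm at most $1$. Let $\pi(x)$ be its partition into components, and let $\ell(x)+1$ be their number. At $x=X_i$ the vertices $\sigma_i$ and $k+\sigma_i'$ are joined. Each edge is defined by a polynomial inequality of degree less than $2D$, so $\pi$ has at most $4k^2D$ breakpoints.

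For $t\ge2$, let $B_t$ be the set of $x$ at which $t$ is connected to a smaller vertex $s=s(t,x)$. Then $\sum_t|J\setminus B_t|=\int\ell$. For $x\in B_t$, the vector $f_{t,x}=(e_t-e_s)\otimes w(x)$ has $\Sigma^{-1}$-norm at most $2k$. Therefore
$$C\Sigma\ge\mathrm{Id}+\sum_t\int_{B_t}f_{t,x}f_{t,x}^T\,dx .$$
The right side has the form $AA^T$ with $A$ block triangular, and the diagonal blocks satisfy $A_{tt}A_{tt}^T=\mathrm{Id}+\int_{B_t}ww^T$, where $B_1=\emptyset$. Restricting each block column to the row space of its diagonal block shows that $\det AA^T\ge\prod_t\Xi(B_t)$. By (2.5),
$$\det\Sigma\ge C^{-D}\,\Xi(J)^{2k-1}e^{-2(1-\eta)\kappa n\int\ell}.$$

Divide the coordinates of $\Phi$ by the corresponding $\rho_j$, so that boxes become unit cubes, and use the variables $X_i/\theta$. Let $\mathcal J$ be the quantity of Lemma 2.2 for this map. The columns of its derivative are $-(\mathbf v_{\sigma_i},\mathbf v_{\sigma'_i})\otimes w(X_i)$. A fixed invertible matrix sends every $e_\beta-e_{k+\gamma}$ to $(\mathbf v_\beta,\mathbf v_\gamma,1,0)$. Fischer's determinant inequality and (2.1) give
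$$C^{-D}\det\Sigma\le\mathcal J^2\det\Big(\mathrm{Id}+\sum_iw(X_i)w(X_i)^T\Big)\le\mathcal J^2e^{O(L)}\,\Xi(J).$$

Replace $\pi$ by the one-class partition on each cell that contains a breakpoint, and call the result the *pattern* $\hat\pi$. There are $e^{O(L)}$ possible patterns, and their level sets belong to $\mathcal G$. Let $\hat\ell+1$ be the number of classes of $\hat\pi$ and put $\phi=\kappa n\int\hat\ell$. Since $\kappa n\int\ell\le\phi+O(D)$ and $\Xi(J)^{k-1}\ge\omega^{-2}$, we obtain
$$\mathcal J\ge\omega^{-2}e^{-(1-\eta)\phi-CL}. \tag{2.6}$$
The pair is also *compatible* with its pattern: $\sigma_i$ and $k+\sigma_i'$ lie in the same class of $\hat\pi(X_i)$ for every $i$. Compatibility with a given pattern depends only on colours and cells.

**Non-generic pairs.** Fix a pattern, the colours and the cells. Subdivide the cells into equal intervals of length between $\theta/2$ and $\theta$, and condition on the interval containing each point. Then $Z_\sigma$ ranges over a set of diameter $n^C$. On that set, $|g_\sigma|$ is at most a nonnegative combination of indicators of boxes with total weight $e^{O(L)}/\omega$. The same holds for $\sigma'$. By Lemma 2.2, the conditional expectation of $|g_\sigma(Z_\sigma)g_{\sigma'}(Z_{\sigma'})|$ on the event (2.6) is at most
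$$e^{(1-\eta)\phi+O(L)}. \tag{2.7}$$

We claim that
$$\mathbb P(\xi,\xi'\text{ are regular and compatible with }\hat\pi)\le e^{-(1-\eta/2)\phi+O(L)}. \tag{2.8}$$
Assume that this event is nonempty. Consider a level set $A$ of $\hat\pi$, whose classes have $a_i$ vertices among the first $k$ and $b_i$ among the last $k$. If some $a_i$ or $b_i$ vanishes, compatibility excludes a colour from $A$. Regularity then gives $n|A|=O(L)$, so $A$ can be ignored. Otherwise, given $X$ and a regular $\xi$, the probability that $\xi'$ is compatible on $A$ is at most
$$e^{O(L)}\prod_i(b_i/k)^{(1-\eta/2)n|A|a_i/k}.$$
Gibbs' inequality and the bound $a\ln a\le k\kappa(a-1)$ for $1\le a\le k$ give
$$\sum_i\frac{a_i}k\ln\frac k{b_i}\ \ge\ \sum_i\frac{a_i}k\ln\frac k{a_i}\ \ge\ \ln k-\kappa(k-\hat\ell-1)=\kappa\hat\ell .$$
This proves (2.8). The bound on $a\ln a$ is the one used in [BK] for partially dependent configurations.

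Take the geometric mean of (2.4) and (2.8) with weights $\eta/2$ and $1-\eta/2$. Multiply by (2.7) and sum over patterns. Since $(1-\eta/2)^2\ge1-\eta$, non-generic pairs contribute at most $e^{O(L)-cW}$ to (2.3). This proves (2.3) and the theorem. $\diamondsuit$

## 3. Application to the matching of moments.

We treat Theorems 1.1 and 1.3 together by allowing $\lambda=\infty$. Put $E_N=u(\lambda)d$ if $\lambda<\infty$, and $E_N=\kappa N/d$ if $\lambda=\infty$.

**Informal arguments.** Colour the points from left to right. The imbalance created in $[0,x]$ must be one that the remaining points can cancel. These imbalances fill roughly an ellipsoid, with volume proportional to $(1-x)^{(k-1)d^2/2}$. Near $x=0$, the number of colourings therefore grows at rate $N\ln k$, while viable colourings are lost at rate $(k-1)d^2/2$. The same balance appears in the data-rate theorem of control theory [NE]. The viable colourings resemble a branching process, which is supercritical for $\lambda>1$ but may still die out early. The proof gives it a good start and then follows it from scale to scale.

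**Construction of good partitions.** Let $\lambda\in(1,\infty]$. Stretch $[0,1]$ to $[0,N]$, and give each point an independent uniform *height* in $[0,1]$. Set
$$h_j=\exp(1.0001^j),\qquad J_j=[h_j,h_{j+1}],\qquad\tau_j=\exp(-h_j^{0.251}).$$
For an index $j_0$, the two *corners* are $[0,2h_{j_0}]\times[0,1/j_0]$ and its mirror image at $N$. Put $m_0=h_{j_0}^2$ if $\lambda<\infty$, and $m_0=h_{j_0}/j_0$ if $\lambda=\infty$.

**Proposition 3.1.** *For every $\delta>0$, all sufficiently large $j_0$ have the following property. Place a given number of points, between $m_0$ and $3m_0$, in each corner. Place $N+O(1)$ points in the rest of $[0,N]\times[0,1]$, the total being a multiple of $k$. Let the points be independent and uniform in their regions. Then, for every $\epsilon\in(0,1)$,*
$$\liminf_{N\to\infty}\mathbb P\big(\min_\sigma H_d(\sigma)\le e^{-(1-\epsilon)E_N}\big)\ge1-\delta .$$

The proof uses four lemmas. Call a vector of $k$ colour counts *level* if its entries differ by at most one. Consider an interval $I$ containing coloured points and uncoloured, or *free*, points. We call $I$ *$K$-solvable* if the following holds for any level cumulative counts at its two endpoints whose totals differ by the number $\#I$ of points in $I$. The free points can be coloured so as to produce these counts, with
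$$\Big|\int_IqF_\beta\Big|\le e^{-K}|I|\,\|q\|_I\qquad(\beta<k,\ \deg q<K).$$
By Taylor expansion, such a colouring satisfies, for every polynomial $q$,
$$\Big|\int_IqF_\beta\Big|\le C|I|(\#I+1)\,e^{-K}\max|q|, \tag{3.1}$$
where the maximum is over the complex disc of radius $2|I|$ concentric with $I$.

**Lemma 3.2.** *Let $I$ contain $n$ free points and at most $n\ln n$ points with independent uniform colours, all positions being independent and uniform. For large $n$, the interval is $\lceil n^{0.335}\rceil$-solvable with probability at least $1-n^{-9}$.*

**Lemma 3.3.** *There are absolute constants $c,C>0$ with the following property. If $0<\eta\le1$, $h\le c\eta h'$ and $\deg q\le\alpha\sqrt{h'}$, then some $\tilde q$ of degree at most $(1+\eta)\alpha\sqrt h$ satisfies*
$$\|q-\tilde q\|_{[0,h]}\le C\eta^{-1/2}e^{-c\eta^{3/2}\alpha\sqrt h}\,\|q\|_{[0,h']}.$$

**Lemma 3.4.** *Fix $\bar\alpha>0$. Let $j\to\infty$, $D\le(\bar\alpha+o(1))\sqrt{h_{j+2}}$ and $\exp(-h_j^{0.3})\le\varepsilon\le1$. On $\mathcal P_D$, uniformly over finite unions of intervals $B\subset J_j$,*
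$$\ln\frac{\det(\varepsilon\Gamma_{J_{j+1}}+\Gamma_{J_j})}{\det(\varepsilon\Gamma_{J_{j+1}}+\Gamma_B)}\le(\bar\alpha^2+o(1))\,|J_j\setminus B| .$$

**Lemma 3.5.** *For $E\ge0$, an interval $J$ and a finite union of intervals $B\subset J$, put $a=|B|/|J|$ and, on $\mathcal P_d$,*
$$R_E(B)=\ln\frac{\det(e^{-2E}\Gamma_J+\Gamma_J)}{\det(e^{-2E}\Gamma_J+\Gamma_B)}.$$

*(i) $R_E(B)\le\min\{d^2\ln(1/a),\ d(2E+1)\}$.*

*(ii) For fixed $u>0$ and $d\to\infty$, $R_{ud}(B)\le d^2(\Lambda(u)(1-a)+o(1))$, uniformly over unions of at most $d^3$ intervals.*

*(iii) If $u$ and $a$ are fixed and $B$ is the interval concentric with $J$, then $R_{ud}(B)\ge d^2(G_u(a)-o(1))$.*

*Proof of Proposition 3.1.* Fix $\bar\alpha$ with $2\kappa/\lambda<\bar\alpha^2<2\kappa$. Put $\alpha=\bar\alpha$ if $\lambda<\infty$, and $\alpha=h_{j_0}^{-1/5}$ otherwise. Then $d\le\alpha\sqrt N$ for large $N$. The estimates at scale $j$ will be uniform over $h_j^{-1/5}\le\alpha\le\bar\alpha$. Let $\mathcal Q_j$ be the polynomials of degree at most $\alpha(1+1/j)\sqrt{h_{j+1}}$.

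Give every point an independent uniform provisional colour. Let $\mathcal A_j$ be the event that the points of $[0,2h_j]$ have a colouring with these properties:

- its counts are level;
- it keeps the provisional colours in $(h_j,2h_j]\times(1/j,1]$;
- $\big|\int_0^{2h_j}qF_\beta\big|\le\tau_j\|q\|_{J_j}$ for all $q\in\mathcal Q_j$ and $\beta<k$.

*The first scale.* Write $h=h_{j_0}$, and apply Lemma 3.2 to $[0,2h]$ with the corner points free. It gives $K\ge h^{2/3}$ if $\lambda<\infty$ and $K\ge h^{1/3}$ otherwise. In both cases $K\gg\alpha\sqrt{h_{j_0+1}}+h^{0.251}$. By (2.1), $\|q\|_{[0,2h]}\le e^{C\alpha\sqrt h}\|q\|_{J_{j_0}}$ on $\mathcal Q_{j_0}$. Hence $\liminf_N\mathbb P(\mathcal A_{j_0})\to1$ as $j_0\to\infty$.

*From one scale to the next.* We show that, for large $N$,
$$\mathbb P(\mathcal A_{j+1})\ge\mathbb P(\mathcal A_j)-1/h_j\qquad(j\ge j_0,\ h_{j+3}\le N). \tag{3.2}$$
All estimates on numbers of points below follow from Chernoff's bound, with negligible failure probability.

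Let $q\in\mathcal Q_{j+1}$, and write $\|q\|$ for its supremum on $J_j\cup J_{j+1}$. By (2.1), $\|q\|_{[0,h_{j+2}]}\le e^{C\alpha\sqrt{h_j}}\|q\|$. Lemma 3.3 with $\eta=1/(j(j+2))$ then gives $\tilde q\in\mathcal Q_j$ with
$$\|q-\tilde q\|_{[0,h_{j+1}]}\le e^{-\alpha\sqrt{h_j}}\|q\|\le e^{-h_j^{0.3}}\|q\|.$$
There are at most $4h_j^2$ points in $[0,2h_j]$. On $\mathcal A_j$ we therefore have a colouring with
$$\Big|\int_0^{2h_j}qF_\beta\Big|\le\tau_j\|q\|_{J_j}+Ch_j^3e^{-h_j^{0.3}}\|q\|. \tag{3.3}$$

Cut $(2h_j,2h_{j+1}]$ into intervals of length $\asymp h_j^{3/4}$. In them, free the points of height at most $1/(j+1)$ and keep the other provisional colours. By Lemma 3.2, all these intervals are $h_j^{0.2512}$-solvable, except with probability $h_j^{-2}$.

The Green function of an interval $[x_0,x_1]$ has gradient of modulus $|(z-x_0)(z-x_1)|^{-1/2}$. The Bernstein–Walsh inequality for $[h_j,h_{j+2}]$ thus gives $|q|\le e^{Ch_j^{1/4}}\|q\|$ on the discs in (3.1). Colouring the intervals in turn, we obtain
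$$\Big|\int_{2h_j}^{2h_{j+1}}qF_\beta\Big|\le h_j^C\exp\big(Ch_j^{1/4}-h_j^{0.2512}\big)\|q\|. \tag{3.4}$$
The coefficients of $\|q\|$ in (3.3) and (3.4) add up to less than $\tau_{j+1}^2$. By (2.1), the tuple $q\mapsto\int_0^{2h_{j+1}}qF$ is therefore $\prec M+\theta^2\Gamma_{J_j}$ on $\mathcal Q_{j+1}$, where
$$\theta^2=\tau_j,\qquad M=\tau_{j+1}^3\Gamma_{J_{j+1}}.$$

The $n$ points of $J_j\times(1/j,1]$ still have their provisional colours. Condition on everything except their positions and colours, and apply Theorem 2.1 to them. The set $S_\sigma$ lists the possible values of $\int_0^{2h_{j+1}}qF-Y_\sigma(q)$ over the colourings that extend $\sigma$ and have the first two properties required by $\mathcal A_{j+1}$. It does not depend on the positions of the $n$ points.

The bounds on $D$ and $\theta$ hold because $D\le C\sqrt{h_{j+2}}$ and $D^{3/2}n^{-1/2}\le h_j^{0.2502}$. Condition (2.2) follows from Lemma 3.4, since $\bar\alpha^2<2\kappa$ and $n/|J_j|$ is close to $1$. Finally, $4DM(q)\le\tau_{j+1}^2\|q\|_{J_{j+1}}^2$, so the conclusion of the theorem implies $\mathcal A_{j+1}$. This proves (3.2).

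*The last scale.* Choose $j$ with $h_{j+2}\le N<h_{j+3}$. If $j_0$ is large, $\mathcal A_j$ and its mirror image both hold with probability at least $1-\delta$. This choice of $j_0$ does not involve $\epsilon$.

Let $J=[h_j,N-h_j]$. For $q\in\mathcal P_d$, estimate (3.3) holds at both ends with $\|q\|=\|q\|_J$, by Lemma 3.3 with $h'=N$ and $\eta=1/j$. The argument for (3.4) applies on $(2h_j,N-2h_j)$. Choose the final level counts there to complement those of the right end, so that the groups have equal size. On the right end, $F$ is then minus the counting function taken from the right. With probability at least $1-\delta-o(1)$, we obtain a colouring that keeps the provisional colours in $J\times(1/j,1]$ and has $\big|\int_0^NqF_\beta\big|\le3\tau_j\|q\|_J$.

Apply Theorem 2.1 as before to these $n=(1-o(1))N$ points, with
$$\theta^2=\tau_j,\qquad M=\theta^2e^{-2E}\Gamma_J,\qquad E=(1-\epsilon)E_N.$$
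The bound on $\theta$ holds since $N^{1/4}\le h_j^{0.2501}$. The left side of (2.2) is $R_E(B)$.

- If $\lambda<\infty$, choose $\lambda'$ with $\Lambda((1-\epsilon)u(\lambda))<\lambda'<\lambda$. Then $\lambda'>1$, and $R_E(B)\le\lambda'd^2(1-a)$. This follows from Lemma 3.5(i) when $a$ is near $1$, and from (ii) otherwise.
- If $\lambda=\infty$, use Lemma 3.5(i). Its first bound is $o(N)(1-a)$ for $a\ge\epsilon/2$. Its second bound is $2(1-\epsilon)\kappa N+d$, which suffices for $a<\epsilon/2$.

So (2.2) holds for some fixed $\eta>0$. For groups of equal size,
$$\sum_{\sigma_i=\beta}p(X_i)-\sum_{\sigma_i=k}p(X_i)=-\int_0^Np'F_\beta.$$
The factor $\theta$ absorbs all powers of $N$, and the conclusion of the theorem gives $H_d\le e^{-E}$. $\diamondsuit$

For the original sample, the corner counts converge to independent Poisson variables of mean $2h_{j_0}/j_0$. If $\lambda=\infty$, they lie in $[m_0,3m_0]$ with probability close to one for large $j_0$. This gives the upper bound on $\Delta_{N,d}$ in Theorem 1.1. If $\lambda<\infty$, they do so with probability bounded away from zero. This gives the first assertion of Theorem 1.3(iii).

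For Theorem 1.3(i), move each corner inwards in steps of length $2h_{j_0}$ until its count lies in $[m_0,3m_0]$. Delete the points that have been passed, and at most $k-1$ further points outside the corners to restore divisibility. The number of steps and the number of deletions are tight. Conditionally on the counts observed, Proposition 3.1 applies on the shortened interval. Since $r_N\to\infty$ and $\delta$ is arbitrary, the upper bound follows for $\lambda>1$. For $\lambda\le1$, the bound $H_d\le N$ suffices.

**The converse.** We now place the sample in $J=[-1,1]$. Let $\lambda\in(0,\infty]$ and $r_N=o(N)$. Let $\vec q=(q_1,\dots,q_d)$ be a $\Gamma_J$-orthonormal basis of $\mathcal P_d$.

**Lemma 3.6.** *With probability tending to one, every partition with at most $r_N$ deletions and $H_d\le1$ satisfies*
$$\det\sum_{\sigma_i=\beta}\vec q(X_i)\vec q(X_i)^T\ge e^{-o(N)}\qquad\text{for all }\beta,$$
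*where the $o(N)$ is deterministic.*

Fix $a\in[0,1)$, and let $B=[-a,a]$ and $E>0$. Choose $\vec q$ to diagonalize $e^{-2E}\Gamma_J+\Gamma_B$, with eigenvalues $s_j^2$. Put $P_j(x)=\int_0^xq_j$. Then $\|P_j\|_J\le1$ and $\|P_j\|_B\le s_j$. Give deleted points the colour $0$, with $\mathbf v_0=0$, and define
$$\Phi=\Big(s_j^{-1}\sum_{X_i\notin B}\mathbf v_{\sigma_i}P_j(X_i)\Big)_{j\le d}.$$
This vector involves only the points outside $B$. If $H_d(\sigma)\le e^{-E}$, then $|\Phi|_\infty\le2N$, so $\Phi$ lies in one of $e^{o(N)}$ fixed unit cubes.

The quantity $\mathcal J$ of Lemma 2.2 satisfies
$$\mathcal J^2\ge\prod_js_j^{-2(k-1)}\prod_{\beta<k}\det\Big(\operatorname{diag}(s_j^2)+\sum_{X_i\notin B,\ \sigma_i=\beta}\vec q(X_i)\vec q(X_i)^T\Big).$$
By (2.1), $\sum_{X_i\in B}\vec q(X_i)\vec q(X_i)^T\le N^C\operatorname{diag}(s_j^2)$ almost surely. On the event of Lemma 3.6, a partition with $H_d\le e^{-E}$ therefore has
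$$\mathcal J\ge\exp\big((k-1)R_E(B)/2-o(N)\big).$$

Condition on which points lie outside $B$. With probability tending to one, they have at most $k^{(1-a)N}e^{o(N)}$ colourings, deletions included. Lemma 2.2 and a union bound give
$$\mathbb P\big(\Delta^{r_N}_{N,d}\le e^{-E}\big)\le o(1)+\exp\Big\{(k-1)\big[\kappa N(1-a)-\tfrac12R_E(B)\big]+o(N)\Big\}. \tag{3.5}$$

If $\lambda<\infty$ and $u>u(\lambda)$, then $\Lambda(u)>\lambda$. Choose $a$ with $G_u(a)>\lambda(1-a)$ and take $E=ud$. By Lemma 3.5(iii), the right side of (3.5) tends to zero. If $\lambda=\infty$, take $a=0$ and $E=(1+\epsilon)\kappa N/d$, and use $R_E(B)\ge2dE$.

This completes Theorems 1.1 and 1.3, apart from the second assertion of 1.3(iii), which is proved in Section 5.

## 4. Proofs of Lemmas 3.2–3.6 and Proposition 1.2.

We begin with two classical facts. Let $V=\prod_{i<j}|x_i-x_j|$. In the monomial basis of $\mathcal P_D$, Heine's formula reads
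$$\det\Big(q\mapsto\int q^2w\Big)=\frac1{D!}\int V^2\prod_{i=1}^Dw(x_i)\,dx_i. \tag{4.1}$$
Following Pólya, we observe that closing the gaps in the support of $w$ decreases all distances, and hence decreases (4.1). The second fact, which follows from the norms of the Legendre polynomials, is
$$\ln\det\Gamma_{[-1,1]}=-D^2\ln2+O(D). \tag{4.2}$$

*Proof of Lemma 3.5.* By (4.1) and scaling, $\det\Gamma_B\ge a^{d^2}\det\Gamma_J$. The form in the denominator of $R_E$ dominates both $(1+e^{-2E})\Gamma_B$ and $e^{-2E}\Gamma_J$. This proves (i).

Now let $J=[-1,1]$. The theorem on weighted Fekete points [ST, Ch. III.1], for the lower semicontinuous field $u1_{|x|>a}$, states that
$$d^{-2}\ln\max_{J^d}\Big(V^2\prod_ie^{-2ud\,1_{|x_i|>a}}\Big)\to-G_u(a)-\ln2 .$$
Together with (4.1) and (4.2), this proves (iii).

For (ii), we first show that the central interval is the worst set. Let $B$ be a finite union of nondegenerate closed intervals, and let $B^*$ be the central interval of the same length. We claim that
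$$\min_\nu\{\mathcal E(\nu)-2u\nu(B)\}\le\min_\nu\{\mathcal E(\nu)-2u\nu(B^*)\}. \tag{4.3}$$

Let $\nu$ attain the left side, and let $U^\nu$ be its logarithmic potential. By [ST, Thm. I.1.3], there is a constant $b$ such that $U^\nu\ge b+u1_B$ quasi-everywhere on $J$, with equality $\nu$-almost everywhere. The inequality holds everywhere on $J$, because an interval is non-thin at each of its points. The left side of (4.3) equals $2b-\mathcal E(\nu)$.

For large $R$, the function $f=(U^\nu+\ln R)_+$ vanishes outside the disc of radius $R+1$, and
$$\frac1{2\pi}\int|\nabla f|^2=\mathcal E(\nu)+\ln R.$$
Let $f^*$ be its Steiner symmetrization along horizontal lines. Its Dirichlet integral is no larger [Kaw]. By lower semicontinuity of $f$, we have $f^*\ge\ln R+b+u1_{B^*}$ on $J$. For a probability measure $\nu'$ of finite energy on $J$, apply Cauchy–Schwarz to $f^*$ and the Green potential of $\nu'$ in the disc. This gives, as $R\to\infty$,
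$$2\int f^*d\nu'\le\frac1{2\pi}\int|\nabla f^*|^2+\mathcal E(\nu')+\ln R+o(1).$$
Hence $2b+2u\nu'(B^*)\le\mathcal E(\nu)+\mathcal E(\nu')$, which is (4.3).

Given $B$ as in (ii), shorten each component by $2d^{-4}$ at both ends, discarding those that degenerate, to obtain a closed set $B'$. Let $\nu$ be the minimizer for $B'$. Convolve it with the uniform law on $[-d^{-4},d^{-4}]$ and contract by the factor $1+d^{-4}$. The result has a density $\varphi\le d^4$ on $J$, with
$$\mathcal E(\varphi)\le\mathcal E(\nu)+d^{-4},\qquad \varphi(J\setminus B)\le\nu(J\setminus B').$$
Apply Jensen's inequality in (4.1), with respect to $\varphi^{\otimes d}$. With (4.2) and (4.3) it gives
$$d^{-2}R_{ud}(B)\le\mathcal E(\varphi)-\ln2+2u\,\varphi(J\setminus B)+o(1)\le G_u(|B'|/2)+o(1).$$
Since $|B'|\ge|B|-4/d$, this proves (ii). $\diamondsuit$

*Proof of Lemma 3.3.* The Green function of $[0,h']$ is $2|\operatorname{Im}\arcsin\sqrt{z/h'}|$. On the ellipse $z=h\sin^2(\zeta/2)$, $|\operatorname{Im}\zeta|\le s\le1$, it is at most
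$$s\sqrt{h/h'}\,(1+s^2+Ch/h').$$
Take $s=\sqrt\eta/2$. The Bernstein–Walsh inequality gives $|q|\le e^{(1+\eta/2)s\alpha\sqrt h}\|q\|_{[0,h']}$ on this ellipse. The $i$th Chebyshev coefficient of $q$ on $[0,h]$ is at most $2e^{-si}$ times this bound. Truncate the series at degree $\lfloor(1+\eta)\alpha\sqrt h\rfloor$. $\diamondsuit$

*Proof of Lemma 3.4.* Let $t=|J_j\setminus B|$. By closing gaps in (4.1), we may assume that $B=[h_j+t,h_{j+1}]$. Put $M_t=\varepsilon\Gamma_{J_{j+1}}+\Gamma_B$. Then
$$-\frac d{dt}\ln\det M_t=\sup_q\frac{q(h_j+t)^2}{M_t(q)}.$$

Suppose that $t\le|J_j|/2$, and fix $\eta>0$. Apply Lemma 3.3 with origin $h_j+t$. It gives $\tilde q$ with $\deg\tilde q+1\le(1+2\eta)\bar\alpha\sqrt{|B|}$ and
$$\|q-\tilde q\|_B\le e^{-c\sqrt{h_{j+1}}}M_t(q)^{1/2}.$$
Here we used (2.1) and the lower bound on $\varepsilon$. The first inequality of (2.1), applied to $\tilde q$ on $B$, bounds the derivative above by $(1+2\eta)^2\bar\alpha^2+o(1)$. Integrate in $t$ and let $\eta\to0$.

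For $t\ge|J_j|/2$, comparison with the case $\varepsilon=1$ gives
$$\ln\frac{\det M_0}{\det M_t}\le D\ln\frac1\varepsilon+D^2\ln\frac{h_{j+2}-h_j}{h_{j+2}-h_j-t}\le(\bar\alpha^2+o(1))\,t.\qquad\diamondsuit$$

*Proof of Lemma 3.2.* Let $I=[0,1]$. We first prove $K$-solvability for $K=\lceil n^{0.01}\rceil$, with failure probability $e^{-n^c}$, allowing up to $n^{1.1}$ coloured points. This is a vector analogue of Lueker's covering theorem for subset sums [Lue].

There are at most $4^k$ choices of endpoint counts up to a common shift, so fix one. The required numbers of free points of the various colours differ by $O(n^{2/3})$. Colour the surplus points accordingly. Arrange the others, by index, in $k$-tuples coloured $1,\dots,k$. Standard deviation bounds for empirical distribution functions give $\|F_\beta\|_I=O(n^{2/3})$. Both estimates fail with probability at most $e^{-n^c}$.

For each $\beta<k$, allow a share $1/(k-1)$ of the tuples to exchange the colours $\beta$ and $k$. Let $q_1,\dots,q_K$ be an orthonormal basis of $\mathcal P_K$. An exchange between points $X,X'$ changes $(\int q_jF)_j$ by $(\mathbf v_k-\mathbf v_\beta)\otimes v$, where
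$$v=\Big(\int_X^{X'}q_j\Big)_{j\le K},\qquad|v|\le1.$$
The vectors $\mathbf v_k-\mathbf v_\beta$ form a basis of $\mathbb R^{k-1}$. By Bessel's inequality and the same deviation bounds, the initial error and the sum of the $v$'s in each share have norm $O(n^{2/3})$. It therefore suffices to show the following for $\asymp n$ independent copies $v_i$ of $v$: every $z$ with $|z|\le n^{3/4}$ lies within $e^{-2K}$ of a sum $\sum\pm v_i$.

Let $|t|\ge1/K$ and $q=\sum t_jq_j$. By Markov's inequality, $|q|\ge\|q\|_I/2$ on an interval of length $cK^{-2}$, and $\|q\|_I\ge|t|$. A change of variables on that interval gives $\mathbb E\sin^2\langle t,v\rangle\ge cK^{-8}$. Split the $v_i$ into two halves. By Hoeffding's inequality and a net of size $e^{O(K^2)}$, each half satisfies
$$\sum_i\sin^2\langle t,v_i\rangle\ge n^{0.9}\qquad(1/K\le|t|\le e^{4K}), \tag{4.4}$$
except with probability $e^{-n^c}$.

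By (4.4) for unit $t$, the vector $z$ is a combination of the first half with coefficients in $[-1,1]$. As in [BF], an extreme such representation has at most $K$ coefficients different from $\pm1$. Rounding these leaves a remainder $z'$ with $|z'|\le K$.

Sign the second half at random and add a Gaussian vector of covariance $s^2\mathrm{Id}$, where $s=e^{-3K}$. The density of the result at $z'$ is
$$(2\pi)^{-K}\int\cos\langle t,z'\rangle\,e^{-s^2|t|^2/2}\prod_i\cos\langle t,v_i\rangle\,dt.$$
The integrand is positive for $|t|\le1/K$, and at least $1/2$ for $|t|\le1/n$. By (4.4) and the Gaussian factor, the range $|t|>1/K$ contributes at most $\exp(-n^{0.8})$ in absolute value. So the density is at least $e^{-CK\ln n}$. If no signed sum were within $e^{-2K}$ of $z'$, the density would be at most $s^{-K}\exp(-e^{2K}/2)$, a contradiction. This proves the preliminary assertion.

Now put $D=\lceil n^{0.335}\rceil$. Give half of the free points random colours, and cut $I$ into $D^2$ equal intervals. Each retains $\asymp n^{0.33}$ free points, so all are $cn^{0.0033}$-solvable except with probability $e^{-n^c}$. A polynomial $q\in\mathcal P_D$ is $O(\|q\|_I)$ within distance $2D^{-2}$ of $I$. By (3.1) and (2.1), the prescribed counts can therefore be reached with error $\prec\theta^2\Gamma_I$, where $\theta=\exp(-n^{0.003})$.

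Since $D^{3/2}n^{-1/2}\asymp n^{0.0025}$, we may apply Theorem 2.1 to the half that we coloured at random. Take $M=\theta^2e^{-4D}\Gamma_I$, and let $S_\sigma$ list the contributions of the other points over all completions with the prescribed counts. By Lemma 3.5(i), the left side of (2.2) is at most $10D^2|I\setminus B|$, and $D^2=o(n)$. The conclusion of the theorem gives $D$-solvability with the stated probability. $\diamondsuit$

*Proof of Lemma 3.6.* With probability tending to one, every subinterval of $J$ of length at least $N^{-2/3}$ contains $1+o(1)$ times its expected number of points. Work on this event, along an arbitrary sequence of partitions as in the lemma. By Cauchy–Binet, the determinant is at least $V(x_1,\dots,x_d)^2/\det\Gamma_J$ for any $d$ points of the class.

Fix a bounded probability density $\varphi$ on $J$, and let $y_i$ be its $i/(d+1)$-quantile. Let $x_i$ be the point of the class whose relative rank is $(1+y_i)/2$, rounded up. Consecutive ranks differ by at least $cN/d$, so $x_{i+1}-x_i\ge c/d$. Thus $V\ge e^{-O(d^2)}$, which suffices when $d^2=o(N)$.

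Otherwise $d\to\infty$. Then $H_d\le1$ forces the empirical law of each class to converge to the uniform law, so $\max|x_i-y_i|\to0$. Together with the bound on the gaps, this gives $d^{-2}\ln V^2\to-\mathcal E(\varphi)$. Choose $\mathcal E(\varphi)$ arbitrarily close to $\ln2$ and use (4.2). $\diamondsuit$

*Proof of Proposition 1.2.* Let $\nu_a$ be the arcsine law on $[-a,a]$. Its potential equals $\ln(2/a)$ there, and $\ln(2/a)-\operatorname{arccosh}(|x|/a)$ elsewhere on the line. Testing $\nu_1$ and $\nu_a$ gives
$$G_u(a)\le\min\{2u,\ln(1/a)\},\qquad G_u(0)=2u.$$
By the equilibrium conditions, $\nu_a$ is the minimizer exactly when $a\ge1/\cosh u$. Consequently
$$\Lambda(u)>1,\qquad2u\le\Lambda(u)\le\frac{2u}{1-e^{-2u}} .$$
The function $\Lambda$ is nondecreasing. Since $\mathcal E\ge\ln2$, the ratio $\Lambda(u)/u$ is nonincreasing. Hence $\Lambda$ is continuous, with range $(1,\infty)$.

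The function $G_u$ is nonincreasing in $a$, and scaling gives $G_u(ta)\le G_u(a)+\ln(1/t)$ for $t<1$. So it is upper semicontinuous. As $\limsup_{a\to1}G_u(a)/(1-a)\le1$, the supremum defining $\Lambda(u)$ is attained at some $a<1$.

Let $u'>u$. If $G_{u'}(a)>G_u(a)$, then $\Lambda(u')>\Lambda(u)$. Otherwise, the minimizer for $u'$ has no mass outside $[-a,a]$. It is then $\nu_a$, and it also minimizes for $u$, so $a\ge1/\cosh u$. With $a'=1/\cosh u'<a$,
$$\Lambda(u')\ge\frac{\ln(1/a')}{1-a'}>\frac{\ln(1/a)}{1-a}=\Lambda(u).$$
Thus $\Lambda$ is strictly increasing.

Finally, testing $t\nu_a+(1-t)\nu_1$ gives
$$G_u(a)\le t^2\ln(1/a)+2u(1-t).$$
For $u\ge2/e$ and $t=\min(1,2a)$, the right side is at most $2u(1-a)$. Indeed, $2a\ln(1/a)\le2/e$ for all $a$, and $\ln(1/a)\le2(1-a)\ln2$ for $a\ge\frac12$. So $\{u:\Lambda(u)=2u\}$ is a half-line $[u_*,\infty)$ with $\frac12<u_*\le2/e$. Put $\lambda_*=2u_*$. $\diamondsuit$

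## 5. The problem without deletions.

It remains to prove the second assertion of Theorem 1.3(iii). Return to $[0,1]$, and put $m=\lfloor d/2\rfloor+1$ and
$$p(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^4.$$
This defines a polynomial of degree at most $d$, with $p(0)=1$ and $0\le p(x)\le\min\{1,16(d^2x)^{-2}\}$. By Markov's inequality, $p\ge3/4$ on $[0,1/(8d^2)]$.

For fixed $A>1$, consider the event that $[0,A/d^2]$ contains exactly one point and that this point lies in $[0,1/(8d^2)]$. Its probability has a positive limit. Given this event, the sum of $p$ over the other points has expectation $O(N/(Ad^2))$. For large $A$, that sum is therefore at most $1/4$ with conditional probability at least $1/2$. In that case every partition has $H_d\ge1/2$. $\diamondsuit$

For $\lambda>1$, every subsequential limit law of $-d^{-1}\ln\Delta_{N,d}$ is thus supported on $[0,u(\lambda)]$ and has an atom at each endpoint. The branching picture suggests that there is no other mass.

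**Conjecture 5.1.** *For $1<\lambda<\infty$, the variable $-d^{-1}\ln\Delta_{N,d}$ converges in law to a variable that takes only the values $0$ and $u(\lambda)$.*

We have not proved this. Our construction starts from a favourable configuration in the corners. To prove the conjecture along these lines, one would have to start it from an arbitrary colouring that has survived for a long time.
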